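# Critical dimensions for the robustness of controllability scores in uniformly stable linear network systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The volumetric controllability score (VCS) and the average-energy controllability score (AECS) are locally Lipschitz in a Hurwitz system matrix, with constants that depend on the network. We ask when they remain robust, node by node, as the network grows. We consider system matrices with fixed bounds on their norm and exponential decay, supported on graphs whose balls of radius $r$ contain $O(r^d)$ nodes. Node-wise robustness holds uniformly over this class exactly when $d\le2$ for VCS and $d\le4$ for AECS. In these ranges, up to a normalization common to all nodes, the influence of an edge on a score decays exponentially with graph distance, with constants independent of the network size. For every larger $d$, we construct positive systems in which an arbitrarily small and arbitrarily distant perturbation nearly halves a score. For VCS, one distant edge can have the same effect. Both thresholds follow from an exact volume-growth test. Finally, under the same matrix bounds but on arbitrary graphs, the score vector can be approximated in the $\ell_1$ norm from neighborhoods of bounded radius.

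## I. Introduction

A centrality measure for a large network is usually computed from an imperfect model. Every weight carries some error, and remote parts of the network may be unknown. The value assigned to a node is informative only if it withstands both kinds of uncertainty [1].

Controllability scores [2], [3] rank the nodes of

$$\dot x=Ax,\qquad A\in\mathbb R^{n\times n},\tag{1}$$

by distributing a unit input budget among them. The VCS maximizes the determinant of the resulting controllability Gramian, and the AECS minimizes the trace of its inverse. They correspond to D- and A-optimal experimental designs [4]. Yamada and Sato [5] proved that both score vectors $p(A)$ are locally Lipschitz on the Hurwitz matrices, and computed their directional derivatives. In their experiments, the response to an edge stays near its endpoints for one model and spreads for another. They left open how network structure and dynamics determine this response.

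The constants in [5] depend on the reference matrix and on $n$, and they do not distinguish near edges from distant ones. Since the average score is $1/n$, the guarantee needed for a large network is

$$n\max_i|p_i(A)-p_i(\widetilde A)|\le C\max_{u,v}|A_{uv}-\widetilde A_{uv}|,\tag{2}$$

with $C$ independent of $n$. We call (2) *node-wise robustness*. In a sparse, uniformly stable system, impulse responses decay exponentially in space, so one might expect (2) always to hold. We show that it depends on the dimension of the network, and that the two scores have different critical dimensions.

All results assume fixed bounds $\|A\|_2\le a$ and $\|e^{At}\|_2\le Me^{-\alpha t}$ for the matrices involved. Our contributions are the following.

1) Suppose that balls of radius $r$ have $O(r^d)$ nodes, with $d\le2$ for VCS or $d\le4$ for AECS. We prove that the optimal Gramian has bounded condition number and that, up to normalization, the influence of an edge decays exponentially with distance. This gives (2). Neither weak coupling nor a small perturbation is required.

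2) For every $d$ above these values, we construct Metzler systems in which an arbitrarily small and distant perturbation changes a score by a factor of at least $1.9$. More precisely, for a doubling volume bound $V(r)$ with $V(r)/r$ nondecreasing, (2) holds uniformly on graphs of growth $O(V)$ if and only if $\sum_l4^{kl}/V(2^l)=\infty$. Here $k=1$ for VCS and $k=2$ for AECS.

3) On arbitrary graphs, we prove that both score vectors can be approximated to any fixed $\ell_1$ accuracy by a rule of bounded radius. On bounded-degree graphs, this takes $O(n)$ arithmetic operations.

Section II sets up the problem. Sections III, IV, and V present contributions 1), 2), and 3), and Section VI concludes. The longer proofs are in Appendices A–E.

*Notation:* We write $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors, and $\preceq$ for the semidefinite order. Inequalities, minima, and positive parts of vectors are entrywise. The spectral, Frobenius, and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, and $\|\cdot\|_*$. The distance in an undirected graph is $\rho(u,v)$, and $\mathcal N(i,r)$ is the closed ball of radius $r$ about $i$. The positive constants $c$, $C$, and $\gamma$ may change from line to line. They depend only on the parameters of the class considered, never on $n$ or on the particular network.

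## II. Preliminaries and problem formulation

This section removes the budget constraint from the scoring problem and defines the classes of networks over which we seek uniform bounds.

### A. Controllability scores in unnormalized form

For a Hurwitz matrix $A$ and $y\in\mathbb R^n$, let

$$W_i=\int_0^\infty e^{At}e_ie_i^\top e^{A^\top t}dt,\qquad W_A(y)=\sum_iy_iW_i .$$

Then

$$AW_A(y)+W_A(y)A^\top+\operatorname{diag}(y)=0.\tag{3}$$

We index the criteria by $k$:

$$k=1\ \text{(VCS)}:\ f(W)=-\log\det W,\qquad k=2\ \text{(AECS)}:\ f(W)=\operatorname{tr}W^{-1}.$$

The score $p(A)$ minimizes $f(W_A(p))$ subject to $p\ge0$, $\mathbf 1^\top p=1$, and $W_A(p)\succ0$. For every Hurwitz $A$, it exists and is unique [2].

Consider instead

$$F(y)=f(W_A(y))+\mathbf 1^\top y,\qquad y\ge0,\quad W_A(y)\succ0,\tag{4}$$

with minimum $F^*$. Writing $y$ as a multiple of a probability vector shows that the unique minimizer is $q(A)=\sigma p(A)$, where

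$$\sigma=n\quad(k=1),\qquad \sigma=\bigl(\operatorname{tr}W_A(p(A))^{-1}\bigr)^{1/2}=F^*/2\quad(k=2).\tag{5}$$

We call $q$ the *unnormalized score*. It gives the same rankings and ratios as $p$. With $R=W_A(q)^{-1}$, the optimality conditions are

$$\mu_i:=1-\operatorname{tr}(R^kW_i)\ge0,\qquad q_i\mu_i=0.\tag{6}$$

### B. Uniform stability and volume growth

Fix $a,\alpha>0$ and $M\ge1$. For an undirected graph $G$ on $n$ nodes, let $\mathcal A(G)$ be the set of real matrices such that $A_{uv}=0$ whenever $\rho(u,v)>1$, and

$$\|A\|_2\le a,\qquad\|e^{At}\|_2\le Me^{-\alpha t}\quad(t\ge0).\tag{7}$$

Weights may be asymmetric, signed, or zero. Comparisons within $\mathcal A(G)$ therefore include edge insertion and deletion.

Put $\beta=M^2/(2\alpha)$. From (3), (7), and $\|e^{A^\top t}v\|_2\ge e^{-at}\|v\|_2$, we obtain

$$\operatorname{tr}W_i\le\beta,\qquad\frac{I}{2a}\preceq W_A(\mathbf 1)\preceq\beta I,\qquad\frac{\|y\|_2}{2a}\le\|W_A(y)\|_{\rm F}\le\beta\|y\|_2.\tag{8}$$

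For AECS, the inequality $\operatorname{tr}W\operatorname{tr}W^{-1}\ge n^2$ and comparison with the uniform allocation give $n^2/\beta\le\sigma^2\le2an^2$. Thus, for both criteria,

$$cn\le\sigma\le Cn.\tag{9}$$

A *growth function* is a map $V:[1,\infty)\to[1,\infty)$ such that $V(r)/r$ is nondecreasing and $V(2r)/V(r)$ is bounded. A graph *has growth $V$* if $|\mathcal N(i,r)|\le V(r)$ for all $i$ and $r\ge1$. The condition that decides robustness is

$$\sum_{l=0}^\infty\frac{4^{kl}}{V(2^l)}=\infty.\tag{10}$$

For $V(r)=Kr^d$ with $K,d\ge1$, it reads $d\le2k$.

**Example 1 (Row-Laplacian dynamics).** Let $A=-L-\alpha_0I$ with $\alpha_0>0$, as in [5]. Suppose that $L$ is a row Laplacian with nonnegative edge weights and diagonal entries at most $\ell$, on a graph of growth $V$. The matrix $P=I-L/\ell$ is row stochastic, and the column sums of $P^m$ are at most $V(m+1)$. Hence $\|P^m\|_2\le V(m+1)^{1/2}$, and $e^{-Lt}=e^{-\ell t}\sum_m(\ell t)^mP^m/m!$ grows at most polynomially in $t$. Thus (7) holds with constants depending only on $V$, $\ell$, and $\alpha_0$.

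## III. Robustness up to the critical dimension

In this section, constants depend only on $(V,a,M,\alpha)$. The main difficulty is that scores can vanish, so that uniform stability does not by itself keep the optimal Gramian away from singularity. Lemma 1 extracts entrywise bounds from optimality in every dimension. Lemma 2 turns them into a spectral bound under (10). Theorem 1 then compares two networks.

### A. Conditioning of the optimal Gramian

**Lemma 1 (Entrywise bounds).** *Let $V$ be any growth function. If $G$ has growth $V$ and $A\in\mathcal A(G)$, then $|(R^k)_{uv}|\le C$ and $q_i\le C$ for all nodes $u,v,i$.*

*Proof:* See Appendix A. ∎

In particular, no node receives more than a constant multiple of the average score. However, bounded entries of $R^k$ are compatible with a nearly uncontrollable direction that is spread over many nodes. Condition (10) excludes such a direction.

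**Lemma 2 (Uniform conditioning).** *Let $V$ be a growth function satisfying (10). If $G$ has growth $V$ and $A\in\mathcal A(G)$, then*

$$cI\preceq W_A(q(A))\preceq CI.\tag{11}$$

*Proof:* See Appendix B. ∎

By (8), every unit-budget allocation has $\lambda_{\min}(W_A(p))\le\beta/n$. Under the assumptions of Lemma 2, the score attains $c/n$. It therefore also minimizes the *worst-case* control energy up to a factor independent of $n$.

### B. Spatial decay of the response

**Theorem 1 (Exponential locality).** *Let $V$ be a growth function satisfying (10). There are $C,\gamma>0$, depending only on $(V,a,M,\alpha)$, such that for every graph $G$ of growth $V$, all $A,\widetilde A\in\mathcal A(G)$, and every node $i$,*

$$|q_i(A)-q_i(\widetilde A)|\le C\sum_{u,v}e^{-\gamma\rho(i,u)}|A_{uv}-\widetilde A_{uv}|.\tag{12}$$

*Proof:* See Appendix C. ∎

The two matrices need not be close or joined by a stable segment, and their scores may have different supports.

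**Corollary 1 (Size-independent robustness).** *Under the assumptions of Theorem 1, with $D=A-\widetilde A$,*

$$n|p_i(A)-p_i(\widetilde A)|\le C\sum_{u,v}\Bigl(e^{-\gamma\rho(i,u)}+\frac{k-1}{n}\Bigr)|D_{uv}|.\tag{13}$$

*Consequently, (2) holds, and $\|p(A)-p(\widetilde A)\|_1\le(C/n)\sum_{u,v}|D_{uv}|$.*

*Proof:* Tildes denote quantities at $\widetilde A$. We have

$$p_i-\widetilde p_i=\frac{q_i-\widetilde q_i}{\sigma}+\frac{\widetilde q_i(\widetilde\sigma-\sigma)}{\sigma\widetilde\sigma}.$$

The last term vanishes for VCS. For AECS, summing (12) gives $|\sigma-\widetilde\sigma|\le C\sum|D_{uv}|$. Lemma 1 and (9) yield (13). The other claims follow because degrees are bounded and $\sum_ue^{-\gamma\rho(i,u)}\le C$. ∎

The bound (13) also holds for $n|d_i|$, where $d$ is the response vector of [5] in a direction $D$ supported on $G$ and the diagonal. Indeed, $A+\theta D$ satisfies (7) with $(2a,M,\alpha/2)$ for small $\theta$. Under (10), the edge importance $\|d\|_2$ of [5] is therefore $O(1/n)$ for every edge.

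**Corollary 2 (Scores from subnetworks).** *Under the assumptions of Theorem 1, suppose also that $A$ is Metzler or that $A+A^\top\preceq-2\alpha I$. Let $A^{(i,r)}$ be the principal submatrix on $\mathcal N(i,r)$. Then $|q_i(A)-q_i(A^{(i,r)})|\le Ce^{-\gamma r}$.*

*Proof:* Let $\widetilde A$ result from deleting all couplings between the ball and its complement. Then $\|\widetilde A\|_2\le a$. In the Metzler case, $0\le e^{\widetilde At}\le e^{At}$ entrywise. In the other case, $\widetilde A+\widetilde A^\top\preceq-2\alpha I$. Hence $\widetilde A\in\mathcal A(G)$. Problem (4) splits over the two diagonal blocks, and (12) gives the claim. ∎

For these systems, all unnormalized scores can be found to accuracy $\varepsilon$ from $n$ independent scoring problems whose sizes are polynomial in $\log(1/\varepsilon)$.

**Remark 1 (Relation to decay of sensitivity).** Spatial decay is known for matrix-function centralities [6], network flow problems [7], and graph-structured nonlinear programs [8]. The result in [8] concerns nearby data and objectives that couple neighboring variables. Its constants are uniform when uniform regularity, including a bounded Lagrangian Hessian, is assumed. Here the objective couples all variables, and the corresponding regularity (11) is the main point to be proved. The next section shows that it can be false.

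## IV. Loss of robustness above the critical dimension

We now show that (10) cannot be weakened, even for positive systems with a two-layer feedforward structure.

**Theorem 2 (Long-range response).** *Fix a criterion and a growth function $V$ for which the series in (10) converges. There are constants $K,a,M,\alpha,c$, depending only on $V$, with the following property. For all $r\ge1$ and $\varepsilon>0$, there exist a graph $G$ of growth $KV$, a node $i$, and Metzler matrices $A,\widetilde A\in\mathcal A(G)$ such that*

1. *$A$ and $\widetilde A$ agree in every row and column indexed by $\mathcal N(i,r)$;*
2. *$\|A-\widetilde A\|_2\le\varepsilon$;*
3. *$p_i(A)\ge1.9\,p_i(\widetilde A)\ge c/n$, where $n$ is the number of nodes of $G$.*

*For VCS, the statement also holds with property 2 replaced by the property that $A$ results from $\widetilde A$ by deleting one edge.*

*Proof:* See Appendix D. ∎

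In the construction, source nodes drive differences between neighboring sink nodes, up to a change of signs. One collective mode of the sinks is left uncontrolled by these sources, and node $i$ earns about half of its score by reaching that mode. Above the critical dimension, actuation at any distance can take over this task.

**Corollary 3 (Exact criterion).** *For a fixed criterion and growth function $V$, the following are equivalent.*

- *(a) Condition (10) holds.*
- *(b) For every $(K,a,M,\alpha)$ with $K\ge1$, inequality (2) holds with one constant for all graphs $G$ of growth $KV$ and all $A,\widetilde A\in\mathcal A(G)$.*
- *(c) For every such $(K,a,M,\alpha)$, inequality (11) holds with uniform constants over the same class.*

*Proof:* Lemma 2 gives (a)⇒(c). The proofs of Theorem 1 and Corollary 1 use (10) only through (11), so (c)⇒(b). Letting $\varepsilon\downarrow0$ in Theorem 2 gives (b)⇒(a). ∎

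Neither score has a uniformly larger response on two-node networks [5, Prop. 1]. For large networks, Corollary 3 does separate them. If $2<d\le4$, AECS is node-wise robust on all uniformly stable networks of growth $O(r^d)$, whereas VCS is not.

**Remark 2 (Relation to recurrence and phase transitions).** For $k=1$, (10) is the classical volume test for recurrence [9]. The exponent four appears in the study of biparabolic manifolds [10]. Those results concern Laplacians, whereas the Gramian in Lemma 2 is dense, has no prescribed signs, and is selected by an optimization. The idea behind Lemma 2, that a bounded local variance forbids an extended soft mode in low dimension, is that of the Mermin–Wagner theorem [11]. The construction for Theorem 2 is modeled on condensation in the spherical model [12].

## V. Local approximation on arbitrary graphs

Theorem 2 concerns the score of an individual node. We now show that the score vector as a whole is always approximately local. No growth condition is needed, so expanders and small-world graphs are included.

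**Theorem 3 (Locality in the $\ell_1$ norm).** *Fix a criterion, the parameters $(a,M,\alpha)$, and $\varepsilon>0$. There are a radius $r$ and a rule that computes a number $y_i>0$ from the principal submatrix of $A$ on $\mathcal N(i,r)$ alone, such that*

$$\bigl\|p(A)-y/(\mathbf 1^\top y)\bigr\|_1\le\varepsilon$$

*for every graph $G$ and every $A\in\mathcal A(G)$. On graphs of bounded degree, computing $y$ takes $O(n)$ arithmetic operations, with a constant depending on $a$, $M$, $\alpha$, $\varepsilon$, and the degree bound.*

*Proof:* See Appendix E. ∎

The long-range effects of Theorem 2 can thus relocate only a vanishing fraction of the budget, although they can change a given score by a constant factor.

## VI. Conclusion

For uniformly bounded and uniformly stable systems, we determined the volume growth under which controllability scores are node-wise robust independently of the network size. The critical dimension is two for VCS and four for AECS. Up to these dimensions, the optimal Gramian is well conditioned and the unnormalized scores are exponentially local. Above them, both properties fail in the worst case, while locality in the $\ell_1$ norm persists.

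The negative result does not say that every network of high dimension is fragile. Also, we have not optimized the constants, which can be large when the stability margin is small. Their sharp dependence on that margin, and a test for individual networks above the critical dimension, are not addressed here.

## Appendix A. Proof of Lemma 1

Problem (4) splits over connected components, so we assume in Appendices A–C that $G$ is connected.

### A. Localized matrices

Since $V$ is bounded by a polynomial, $\sum_ve^{-\gamma\rho(u,v)}\le C_\gamma$ for every $\gamma>0$. Call a matrix $X$ *localized* if $|X_{uv}|\le Ce^{-\gamma\rho(u,v)}$. After decreasing $\gamma$, this is equivalent to a bound on the submultiplicative norm

$$\|X\|_{[\gamma]}=\max_u\sum_ve^{\gamma\rho(u,v)}|X_{uv}|.$$

In particular, the product of two localized matrices is localized.

Each row and column of $A$ has $\ell_1$ norm at most $a\sqrt{V(1)}$, so $\|A\|_{[1]}\le a_1:=ea\sqrt{V(1)}$. Thus $|(e^{At})_{uv}|$ is bounded by both $Me^{-\alpha t}$ and $e^{a_1t-\rho(u,v)}$. Take their geometric mean, with weight $\gamma_0=\alpha/(2\alpha+2a_1)$ on the second bound. This gives

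$$|(e^{At})_{uv}|\le Me^{-\alpha t/2-\gamma_0\rho(u,v)},\qquad|(W_j)_{uv}|\le Ce^{-\gamma_0\rho(u,j)-\gamma_0\rho(v,j)}.\tag{14}$$

### B. Bounds from optimality

Let $P=\int_0^\infty e^{A^\top t}R^ke^{At}dt\succeq0$. By (6), $P_{jj}=\operatorname{tr}(R^kW_j)\le1$, so all entries of $P$ have modulus at most one. Since $R^k=-A^\top P-PA$,

$$|(R^k)_{uv}|\le2a\sqrt{V(1)}.\tag{15}$$

The diagonal of $R^{k-1}$ is also bounded, because $R_{uu}^2\le(R^2)_{uu}$.

Fix $i$ and $0<\epsilon\le\gamma_0/2$. Let $w_j=e^{-\epsilon\rho(i,j)}$ and $\Omega=\operatorname{diag}(w)$. Then $|w_u-w_j|\le\epsilon w_j\rho(u,j)e^{\epsilon\rho(u,j)}$. By (14) and (15),

$$\bigl|\operatorname{tr}(R^k\Omega W_j)-w_j\operatorname{tr}(R^kW_j)\bigr|\le\sum_{u,v}|(R^k)_{vu}|\,|w_u-w_j|\,|(W_j)_{uv}|\le C_1\epsilon w_j,$$

with $C_1$ independent of $\epsilon$. Multiply by $q_j$, sum over $j$, and use $q_j\operatorname{tr}(R^kW_j)=q_j$. We obtain

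$$(1-C_1\epsilon)\sum_jw_jq_j\le\operatorname{tr}\bigl(R^k\Omega W_A(q)\bigr)=\operatorname{tr}(\Omega R^{k-1})\le C\sum_jw_j.$$

Fix $\epsilon$ with $C_1\epsilon\le1/2$. Since $w_i=1$ and $\sum_jw_j\le C_\epsilon$, it follows that $q_i\le C$. ∎

## Appendix B. Proof of Lemma 2

We show that a small eigenvalue forces a contribution to one diagonal entry of $R^k$ at each of many length scales. These contributions add up to a partial sum of (10). The use of Chebyshev polynomials to limit spatial propagation goes back to [13].

By Lemma 1 and (14), $W=W_A(q)$ is localized. Fix constants $\gamma$ and $\bar\lambda$ with $\|W\|_{[\gamma]}\le\bar\lambda$. Then $W\preceq\bar\lambda I$. Let $\lambda=\lambda_{\min}(W)$, and choose a corresponding eigenvector $\psi$ and a node $o$ with $\psi_o=\|\psi\|_\infty=1$. The matrix $X=(W-\lambda I)/\bar\lambda$ has spectrum in $[0,1]$ and satisfies $X\psi=0$ and $\|X\|_{[\gamma]}\le2$.

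Let $T_j$ be the Chebyshev polynomials, and define the Fejér polynomial

$$\Phi_m(s)=\frac1{m^2}\sum_{|j|<m}(m-|j|)T_{|j|}(1-2s),\qquad\Phi_m(\sin^2\vartheta)=\frac{\sin^2m\vartheta}{m^2\sin^2\vartheta}.$$

Then $\Phi_m(0)=1$ and $0\le\Phi_m(s)\le\min\{1,(m^2s)^{-1}\}$ on $[0,1]$. Since $\|I-2X\|_{[\gamma]}\le5$, the three-term recurrence gives $\|T_j(I-2X)\|_{[\gamma]}\le11^j$. Hence $\Psi_m=\Phi_m(X)^2$ satisfies

$$\Psi_m\psi=\psi,\qquad\|\Psi_m\|_{[\gamma]}\le121^m.$$

Choose $h\ge1$ with $121e^{-\gamma h}\le1/2$. Splitting row $o$ at distance $hm$ gives

$$1=(\Psi_m\psi)_o\le\sum_v|(\Psi_m)_{ov}|\le V(hm)^{1/2}\|\Psi_me_o\|_2+2^{-m}.$$

By the doubling property of $V$,

$$\bigl(\Phi_m(X)^4\bigr)_{oo}=\|\Psi_me_o\|_2^2\ge c/V(m).\tag{16}$$

Let $J\ge0$ be the largest integer with $4^J\le\bar\lambda/\lambda$. For $s\in[0,1]$, summing geometric series on either side of $4^ls=1$ gives

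$$\sum_{l=0}^J4^{kl}\Phi_{2^l}(s)^4\le C\min\{4^J,1/s\}^k\le C(s+\lambda/\bar\lambda)^{-k}.$$

Apply this inequality to $X$, noting that $X+(\lambda/\bar\lambda)I=W/\bar\lambda$, and take the $(o,o)$ entry. By (15) and (16),

$$\sum_{l=0}^J\frac{4^{kl}}{V(2^l)}\le C\bar\lambda^k(R^k)_{oo}\le C.$$

Condition (10) now bounds $J$ by a constant. Therefore $\lambda>\bar\lambda4^{-J-1}\ge c$. ∎

## Appendix C. Proof of Theorem 1

We subtract the optimality conditions of the two networks and test the difference against an exponential weight, as in the Combes–Thomas method [14]. Put

$$D=A-\widetilde A,\qquad z=q-\widetilde q,\qquad\Delta_j=W_j-\widetilde W_j,\qquad W=W_A(q),\qquad\widetilde W=W_{\widetilde A}(\widetilde q).$$

### A. Localization of the inverses and of the perturbation

The matrices $R$ and $\widetilde R$ are localized, by a standard argument [15]. Write $R=\bar\lambda^{-1}\sum_{m\ge0}(I-W/\bar\lambda)^m$. By (11), the $(u,v)$ entry of the $m$th power has modulus at most $(1-c)^m$. It is also at most $2^me^{-\gamma\rho(u,v)}$. A geometric mean with a small weight on the second bound is summable in $m$ and decays exponentially in $\rho(u,v)$.

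Next, $e^{At}-e^{\widetilde At}=\int_0^te^{A(t-s)}De^{\widetilde As}ds$, and $D_{u'v'}=0$ unless $\rho(u',v')\le1$. Thus (14) gives

$$|(e^{At}-e^{\widetilde At})_{uj}|\le Cte^{-\alpha t/2}\sum_{u',v'}|D_{u'v'}|e^{-\gamma_0\rho(u,u')-\gamma_0\rho(u',j)}.$$

We have $\rho(u,u')+\rho(u',j)\ge\frac12\rho(u,j)+\frac12\rho(u',j)$. Substituting into the integrals defining $W_j$ and $\widetilde W_j$ yields

$$|(\Delta_j)_{uv}|\le C\delta_je^{-\gamma\rho(u,j)-\gamma\rho(v,j)},\qquad\delta_j:=\sum_{u',v'}e^{-\gamma_0\rho(j,u')/2}|D_{u'v'}|.\tag{17}$$

### B. An exact difference equation

Define $\mathcal L(Y)=\sum_{m=1}^k\widetilde R^mYR^{k+1-m}$. The resolvent identity gives $\widetilde R^k-R^k=\mathcal L(W-\widetilde W)$. Also, $W-\widetilde W=W_A(z)+\sum_j\widetilde q_j\Delta_j$. Therefore

$$\mu-\widetilde\mu=Hz+g,\tag{18}$$

where

$$H_{ij}=\operatorname{tr}\bigl(\mathcal L(W_j)W_i\bigr),\qquad g_i=\sum_j\widetilde q_j\operatorname{tr}\bigl(\mathcal L(\Delta_j)W_i\bigr)-\operatorname{tr}(\widetilde R^k\Delta_i).$$

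Expand the traces in entries. By (14), (17), Lemma 1, and the localization of $R$ and $\widetilde R$, the matrix $H$ is localized and

$$|g_i|\le C\sum_je^{-\gamma\rho(i,j)}\delta_j.\tag{19}$$

Moreover, $R,\widetilde R\succeq I/\bar\lambda$. Hence, by (8), there is a constant $c_1>0$ such that for every $y$,

$$y^\top Hy=\sum_{m=1}^k\bigl\|\widetilde R^{m/2}W_A(y)R^{(k+1-m)/2}\bigr\|_{\rm F}^2\ge c_1\|y\|_2^2.\tag{20}$$

### C. The weighted estimate

Complementarity gives, separately at each node,

$$z_j(\mu_j-\widetilde\mu_j)=-q_j\widetilde\mu_j-\widetilde q_j\mu_j\le0.\tag{21}$$

Fix $i$, and let $\Omega$ be diagonal with $\Omega_{jj}=e^{-\epsilon\rho(i,j)}$. The $(u,v)$ entry of $\Omega H\Omega^{-1}-H$ has modulus at most $|H_{uv}|(e^{\epsilon\rho(u,v)}-1)$. Its absolute row and column sums are thus at most $C\epsilon$ for small $\epsilon$. Fix $\epsilon$ so that its spectral norm is at most $c_1/2$.

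Multiply (21) by $\Omega_{jj}^2$ and sum over $j$. With $y=\Omega z$, (18) and (20) give

$$\tfrac12c_1\|y\|_2^2\le y^\top\Omega H\Omega^{-1}y\le-y^\top\Omega g\le\|y\|_2\|\Omega g\|_1.$$

Therefore $|z_i|\le\|y\|_2\le C\sum_je^{-\epsilon\rho(i,j)}|g_j|$. Inserting (19) and the definition of $\delta_j$ proves (12). ∎

## Appendix D. Proof of Theorem 2

We first construct graphs of growth $O(V)$ with bounded Green functions, and then realize their Laplacians inside a Gramian. In the first subsection, and in all estimates where $b$ is displayed, constants depend only on $V$.

### A. Graphs with prescribed growth

The following graphs are a variant of Laakso's construction [16]. Set

$$\nu_l=\Bigl\lfloor\log_2\frac{V(2^l)}{2^lV(1)}\Bigr\rfloor,\qquad N_l=2^{l+\nu_l}.$$

Then $\nu_0=0$, $0\le\nu_l-\nu_{l-1}\le C$, and $cV(2^l)\le N_l\le V(2^l)$.

The graph $\mathcal H_L$ has the $N=N_L$ vertices $(j,\omega)$, where $0\le j<2^L$ is an integer and $\omega\in\{0,1\}^{\nu_L}$. Call the coordinates $\nu_{l-1}+1,\dots,\nu_l$ of $\omega$ *block $l$*. Horizontal edges join $(j,\omega)$ to $(j+1,\omega)$. If $j$ is an odd multiple of $2^{l-1}$, vertical edges join $(j,\omega)$ to the vertices obtained by flipping one coordinate in block $l$. The graph is connected and has bounded degree. It is bipartite by the parity of $j+\sum_m\omega_m$.

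For $r\ge1$, take the least $l$ with $2^l\ge2r+1$. The values of $j$ in a ball of radius $r$ include at most one multiple of $2^l$. Hence at most $\nu_l+C$ coordinates vary within the ball, and the ball has at most $CN_l\le CV(r)$ vertices.

**Lemma 3 (Green function bounds).** *Suppose that the series in (10) converges. Let $\Lambda$ be a weighted Laplacian of $\mathcal H_L$ with all edge weights at least $b^2$, let $\Lambda^+$ be its pseudoinverse, and let $z_v=e_v-\mathbf 1/N$. For every vertex $v$ and $\kappa>0$,*

$$z_v^\top\Lambda^+z_v\le Cb^{-2},\qquad\bigl((\Lambda+\kappa I)^{-k}\bigr)_{vv}\le\frac1{N\kappa^k}+Cb^{-2k}.\tag{22}$$

*Proof:* We use canonical paths and Nash's argument, as in [17]. For $l\le L$, partition the graph into cells of $N_l$ vertices by restricting $j$ to a dyadic interval of length $2^l$ and fixing all coordinates beyond $\nu_l$.

Join two vertices of a cell in three phases. First move to the left end of the interval. Then move right, correcting block $m$ coordinate by coordinate at offset $2^{m-1}$, for $m=1,\dots,l$. Finally move horizontally to the target. This path has length at most $C2^l$.

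Choose the endpoints independently and uniformly in the cell. At any given position in any phase, the current word is a fixed selection of coordinates from the two endpoint words, and so is uniform. The expected number of traversals of each edge is therefore at most $3\cdot2^{-\nu_l}$.

Let $\mathcal E(\varphi)$ be the sum of $(\varphi_u-\varphi_v)^2$ over all edges. By Cauchy–Schwarz along the paths, the sum of squared deviations of $\varphi$ from its cell means is at most $CN_l2^l2^{-\nu_l}\mathcal E(\varphi)=C4^l\mathcal E(\varphi)$. Consequently,

$$\|\varphi\|_2^2\le C4^l\mathcal E(\varphi)+\|\varphi\|_1^2/N_l.\tag{23}$$

If $\varphi\perp\mathbf 1$, the last term can be dropped at $l=L$, so (23) then holds for all $l\ge0$.

Put $\xi(t)=\|e^{-t\Lambda}z_v\|_2^2$. This function is nonincreasing, $\xi(0)\le1$, and $\|e^{-t\Lambda}z_v\|_1\le2$. By (23), $\xi'\le-cb^24^{-l}\xi$ whenever $\xi\ge8/N_l$. Since $N_l/N_{l-1}\le C$, induction on $l$ gives $\xi(t)\le8/N_l$ for $t\ge C4^l/b^2$. Thus, for $m\in\{1,k\}$,

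$$\int_0^\infty t^{m-1}\xi(t/2)\,dt\le Cb^{-2m}\sum_l\frac{4^{ml}}{N_l}\le Cb^{-2m}.$$

The two left-hand sides in (22) equal $\int_0^\infty\xi(t/2)dt$ and $\int_0^\infty t^{k-1}e^{-\kappa t}\bigl(N^{-1}+\xi(t/2)\bigr)dt$, respectively. This proves the lemma. ∎

### B. Two-layer systems

Order the nodes as sources followed by sinks, and let

$$A=-\tfrac12I+\begin{bmatrix}0&0\\B&0\end{bmatrix}.\tag{24}$$

Let $s$ and $m$ be the allocations to sources and sinks, and put $Q=\operatorname{diag}(s)$. Direct integration gives

$$W_A(s,m)=\begin{bmatrix}I&0\\B&I\end{bmatrix}\begin{bmatrix}Q&0\\0&S\end{bmatrix}\begin{bmatrix}I&B^\top\\0&I\end{bmatrix},\qquad S=BQB^\top+\operatorname{diag}(m).$$

Feasibility means $s>0$, $m\ge0$, and $S\succ0$. The criteria become

$$f=-\sum_e\log s_e-\log\det S\quad(k=1),\qquad f=\sum_e\frac1{s_e}+\operatorname{tr}\bigl(S^{-1}(I+BB^\top)\bigr)\quad(k=2).\tag{25}$$

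Set $\Gamma=S^{-1}$ for $k=1$ and $\Gamma=S^{-1}(I+BB^\top)S^{-1}$ for $k=2$. If $B_e$ is the column of source $e$, the optimality conditions are

$$s_e^{-k}+B_e^\top\Gamma B_e=1,\qquad\Gamma_{vv}\le1,\qquad m_v(1-\Gamma_{vv})=0.\tag{26}$$

In particular, $s_e\ge1$ at the optimum.

Take the vertices of $\mathcal H_L$ as sinks, fix $b\ge1$, and introduce the following sources:

- for each edge $\{u,v\}$, a source with column $b(e_u+e_v)$;
- for each vertex $v$, a pendant source with column $w_ve_v$, where $0\le w_v\le b$;
- one source $i$ with column $(\sqrt3/2)e_o$, where the vertex $o$ is chosen below.

Let $G$ join each source to its one or two sinks. Then $G$ has growth $KV$, with $K$ depending only on $V$. The matrix (24) is Metzler, $\|B\|_2\le Cb$, and $\|e^{At}\|_2\le e^{-t/2}(1+Cbt)$. Once $b$ is fixed, (7) therefore holds with $\alpha=1/4$ and with $a,M$ independent of $L$, $o$, and $w$.

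Conjugating $A$ by a diagonal sign matrix does not change $F$. Since $\mathcal H_L$ is bipartite, we may compute with the columns $b(e_u-e_v)$ instead. Write $\tau=s_i$, and write $s_v$ for the allocation of the pendant source at $v$. At the optimum,

$$S=\Lambda+\operatorname{diag}(m_v+w_v^2s_v)+\tfrac34\tau e_oe_o^\top,\qquad\tau^{-k}=1-\tfrac34\Gamma_{oo},\tag{27}$$

where $\Lambda$ is a Laplacian of $\mathcal H_L$ with weights at least $b^2$. Put $|z|_S=(z^\top S^{-1}z)^{1/2}$. Since $S\succeq\Lambda$ and $z_v\perp\ker\Lambda$, Lemma 3 gives

$$|z_v|_S\le C/b,\qquad|e_u-e_v|_S\le C/b\qquad\text{for all sinks }u,v.\tag{28}$$

These bounds also hold at the optimum of the network without source $i$.

### C. The reference network

Let $A$ correspond to $w=0$. We show that $q_i(A)=\tau\ge1.95$ for a suitable $o$, whenever $b$ and $N$ exceed constants depending only on $V$.

*VCS.* Choose any $o$. If $m=0$, then $S\mathbf 1=\frac34\tau e_o$. Thus $\frac34\Gamma_{oo}=1/\tau$, and (27) gives $\tau=2$. If $m_v>0$ for some $v$, then $|e_v|_S=1$. By (28), $\Gamma_{oo}\ge(1-C/b)^2\ge2/3$ for large $b$, and (27) gives $\tau\ge2$.

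*AECS.* Let $F_0$ be the objective (4) for the network without source $i$. Denote its minimizer and minimum by $y^0$ and $F_0^*$, and the associated matrices by $S_0$ and $\Gamma^0$. Since a Laplacian is singular, some sink has a positive allocation. Choose it as $o$, so that $\Gamma^0_{oo}=1$.

For every $v$, $\|S_0^{-1}e_v\|_2^2\le\Gamma^0_{vv}\le1$. Hence $\|S_0^{-1}\mathbf 1/N\|_2\le1$ and $|\mathbf 1/N|_{S_0}^2\le N^{-1/2}$. Together with (28), this gives

$$g:=(S_0^{-1})_{oo}\le(C/b+N^{-1/4})^2.$$

Let $h(\tau)=1/\tau+\tau/4$. For any feasible allocation $(y,\tau)$ of the full network, (25) gives

$$F(y,\tau)=F_0\bigl(y+\tfrac34\tau e_o\bigr)+h(\tau)+\tfrac34(S^{-1})_{oo}\ge F_0^*+h(\tau).\tag{29}$$

For $\zeta\ge0$, the Sherman–Morrison formula and $\Gamma^0_{oo}=1$ give

$$F_0(y^0+\zeta e_o)=F_0^*+\zeta-\frac{\zeta}{1+\zeta g}\le F_0^*+\zeta^2g.$$

Taking $\zeta=3/2$ in the identity in (29), we obtain $F(y^0,2)\le F_0^*+h(2)+3g$. The optimal $\tau$ therefore satisfies

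$$\frac{(\tau-2)^2}{4\tau}=h(\tau)-h(2)\le3g.$$

For large $b$ and $N$, this forces $\tau\ge1.95$.

### D. A small and distant perturbation

Let $\mathcal B$ be the ball of radius $r$ about $o$ in $\mathcal H_L$. Since $|\mathcal B|\le CV(r)$, we may decrease $\varepsilon$, independently of $L$, so that $\varepsilon\le0.1$ and $\kappa|\mathcal B|\le1$, where $\kappa=\varepsilon^2$. Define $\widetilde A$ by $w_v=0$ on $\mathcal B$ and $w_v=\varepsilon$ elsewhere. Properties 1 and 2 then hold.

Consider (27) at the optimum for $\widetilde A$, and put $\varphi=S^{-1}e_o$ and $Z=(\Lambda+\kappa I)^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $\varphi$ and $Z$ are entrywise nonnegative. By (26), $\varphi\le\mathbf 1$ if $k=1$, and $\|\varphi\|_2\le1$ if $k=2$.

The diagonal matrix $S-\Lambda$ is nonnegative and is at least $\kappa$ outside $\mathcal B$. Therefore $(\Lambda+\kappa I)\varphi\le e_o+\kappa\sum_{v\in\mathcal B}e_v$, and

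$$0\le\varphi\le Ze_o+\kappa\sum_{v\in\mathcal B}Ze_v.$$

For $k=1$, this gives $\Gamma_{oo}=\varphi_o\le2\max_vZ_{vv}$. For $k=2$, we use $BB^\top\preceq S$ to obtain

$$\Gamma_{oo}\le\|\varphi\|_2^2+\varphi_o\le2\|\varphi\|_2\le4\max_v\bigl((Z^2)_{vv}\bigr)^{1/2}.$$

In both cases, Lemma 3 yields

$$\Gamma_{oo}\le4\Bigl(\frac1{N\kappa^k}+Cb^{-2k}\Bigr)^{1/k}.$$

First fix $b$ large, depending only on $V$. Then take $L$ large, depending on $r$ and $\varepsilon$. By (27), we obtain $1\le q_i(\widetilde A)\le1.01$.

It remains to compare the normalizations, which are equal for VCS. For AECS, take the optimizer for $\widetilde A$, replace each $m_v$ by $m_v+w_v^2s_v$, and use the result as an allocation for $A$. This preserves $S$, while $BB^\top$ decreases and the budget increases by at most $\varepsilon^2\widetilde\sigma$. By (5) and (25), $\sigma\le(1+\varepsilon^2)\widetilde\sigma$. Hence

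$$\frac{p_i(A)}{p_i(\widetilde A)}\ge\frac{1.95}{1.01^2}>1.9.$$

Finally, $p_i(\widetilde A)\ge1/\widetilde\sigma\ge c/n$ by (9). This proves property 3.

### E. A single distant edge for VCS

For large $L$, there is a vertex $v\notin\mathcal B$. Define $\widetilde A$ by $w_v=b$, with all other pendant weights zero. At its optimum, $S\succeq b^2e_ve_v^\top$, so $|e_v|_S\le1/b$. By (28), $\Gamma_{oo}\le C/b^2$. For large $b$, (27) gives $1\le q_i(\widetilde A)\le1.01$, whereas $q_i(A)\ge2$. Both normalizations equal $n$, which proves the last assertion. ∎

## Appendix E. Proof of Theorem 3

Here constants depend only on $(a,M,\alpha)$ unless stated otherwise. Call a feasible $y$ *$\eta$-optimal* if $F(y)\le F^*+\eta n$, where $0<\eta\le1$. We show that such allocations are close to $q$, and then construct one locally.

By (8), $F^*\le F(\mathbf 1)\le Cn$. Also, $f(W_A(y))\ge-n\log(\beta\mathbf 1^\top y/n)$ for VCS and $f\ge0$ for AECS. Every $\eta$-optimal $y$ therefore satisfies $\mathbf 1^\top y\le C_0n$.

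### A. Truncation

For $0<\delta<1\le T$, put $\widehat y=\min\{y,T\mathbf 1\}+\delta\mathbf 1$ and $y^+=(y-T\mathbf 1)_+$. We claim that every feasible $y$ with $\mathbf 1^\top y\le C_0n$ satisfies

$$F(\widehat y)\le F(y)-\mathbf 1^\top y^++\bigl(\delta+\omega(\delta,T)\bigr)n,\tag{30}$$

where $\omega$ is independent of the network and $\omega(\delta,T)\to0$ as $T\to\infty$ for each fixed $\delta$.

Let $\widehat W=W_A(\widehat y)$, $X=W_A(y^+)$, and $\kappa=2a/\delta$. Then $\widehat W\succeq I/\kappa$ and $W_A(y)\preceq\widehat W+X$. Put $Z=\widehat W^{-1/2}X\widehat W^{-1/2}$. The difference $f(\widehat W)-f(\widehat W+X)$ equals $\log\det(I+Z)$ for VCS and $\operatorname{tr}(\widehat W^{-1}Z(I+Z)^{-1})$ for AECS. Since $s/(1+s)\le\log(1+s)$ for $s\ge0$,

$$f(\widehat W)-f(W_A(y))\le\kappa^{k-1}\log\det(I+\kappa X).\tag{31}$$

For an integer $m\ge1$, let $\Pi$ be the orthogonal projection onto the span of $\{A^je_i:0\le j<m,\ y_i>T\}$. Its rank is at most $mC_0n/T$. Taylor expansion of $e^{At}$ gives $\operatorname{tr}((I-\Pi)X)\le C_0n\tau_m$, where

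$$\tau_m=\int_0^\infty\min\Bigl\{Me^{-\alpha t},\sum_{j\ge m}\frac{(at)^j}{j!}\Bigr\}^2dt.$$

By dominated convergence, $\tau_m\to0$.

Apply Fischer's determinant inequality to the blocks defined by $\Pi$. Use $\log(1+s)\le\sqrt s$ on the range of $\Pi$ and $\log(1+s)\le s$ on its complement. Since $\operatorname{tr}X\le\beta C_0n$,

$$\log\det(I+\kappa X)\le C_0n\bigl(\sqrt{\kappa\beta m/T}+\kappa\tau_m\bigr).$$

Taking $m=\lceil\sqrt T\rceil$ and using (31) proves (30).

### B. Near-optimal allocations are close to the score

Let $y$ be $\eta$-optimal. Since $F(\widehat y)\ge F^*$, (30) gives $\mathbf 1^\top y^+\le(\eta+\delta+\omega)n$. The same bound holds for $q^+$. Define

$$U=W_A(q+y),\qquad E=U^{-1/2}W_A(q-y)U^{-1/2},$$

so that $\|E\|_2<1$ and $\operatorname{tr}U\le Cn$. The quantity $F(q)+F(y)-2F((q+y)/2)$ is at most $\eta n$. For VCS and AECS, respectively, it equals

$$-\log\det(I-E^2)\ge\operatorname{tr}E^2,\qquad4\operatorname{tr}\bigl(U^{-1}E^2(I-E^2)^{-1}\bigr)\ge4\operatorname{tr}(U^{-1}E^2).$$

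Let $|E|=(E^2)^{1/2}$. By Cauchy–Schwarz, $(\operatorname{tr}|E|)^2$ is at most both $n\operatorname{tr}E^2$ and $\operatorname{tr}U\operatorname{tr}(U^{-1}E^2)$. Hence $\operatorname{tr}|E|\le C\sqrt\eta\,n$ for either criterion.

Now $U\preceq2T\beta I+W_A(q^++y^+)$. Using (3), we obtain

$$\|q-y\|_1\le2a\|W_A(q-y)\|_*\le2a\operatorname{tr}(U|E|)\le C\bigl(T\sqrt\eta+\eta+\delta+\omega(\delta,T)\bigr)n.$$

Moreover, $\|p-y/(\mathbf 1^\top y)\|_1\le2\|q-y\|_1/\sigma$, and $\sigma\ge cn$. Choose first $\delta$, then $T$, and then $\eta$. This gives $\eta=\eta(\varepsilon,a,M,\alpha)$ such that every $\eta$-optimal allocation has the required accuracy.

### C. A local construction

Given this $\eta$, choose new $\delta$ and $T$ with $\delta+\omega(\delta,T)\le\eta/2$. By (30) with $y=q$, the minimizer $y^{\mathcal Q}$ of $F$ on the box $\mathcal Q=[\delta,T+\delta]^n$ is $\eta/2$-optimal. Constants below may depend on $\delta$ and $T$.

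On $\mathcal Q$, the spectrum of $W_A(y)$ lies in the fixed interval $[\delta/(2a),(T+\delta)\beta]$. With $R_y=W_A(y)^{-1}$,

$$\partial_iF(y)=1-\Bigl(\int_0^\infty e^{A^\top t}R_y^ke^{At}dt\Bigr)_{ii},\qquad z^\top\nabla^2F(y)z=k\bigl\|R_y^{k/2}W_A(z)R_y^{1/2}\bigr\|_{\rm F}^2.$$

Thus $\|\nabla F\|_\infty\le C$ and, by (8), $c_1I\preceq\nabla^2F\preceq C_1I$ on $\mathcal Q$. The map that clips $y-\nabla F(y)/C_1$ to $\mathcal Q$ is a Euclidean contraction with factor $1-c_1/C_1$ and fixed point $y^{\mathcal Q}$.

Fix $\zeta>0$. Approximate $s^{-k}$ by a polynomial on the spectral interval. Then truncate the two time integrals, in $W_A(y)$ and in the gradient, and replace the exponentials by Taylor polynomials. By (7), all errors are uniform in the spectral norm. We obtain one noncommutative polynomial $\mathcal P$, independent of the network, such that

$$\bigl|\partial_iF(y)-\mathcal P(A,A^\top,\operatorname{diag}y)_{ii}\bigr|\le\zeta\qquad(y\in\mathcal Q).$$

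Run $m$ clipped gradient steps from $\mathbf 1$ with this approximate gradient. The result satisfies

$$\|y-y^{\mathcal Q}\|_2\le\bigl((T+1)(1-c_1/C_1)^m+\zeta/c_1\bigr)\sqrt n.$$

Since $F(y)-F(y^{\mathcal Q})\le C\sqrt n\,\|y-y^{\mathcal Q}\|_2$, suitable $m$ and $\zeta$, independent of the network, make $y$ $\eta$-optimal.

Each step at node $i$ uses only data within distance $\deg\mathcal P$ of $i$. Hence $y_i$ is determined by the principal submatrix on $\mathcal N(i,r)$ with $r=m\deg\mathcal P$. If degrees are bounded, the work per node is bounded. ∎
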